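# CONVERGENCE OF THE PROXIMAL POINT ALGORITHM FOR GENERALIZED $P_0$ VARIATIONAL INEQUALITIES: A RANK CRITERION AND UNDECIDABILITY IN THE PIECEWISE AFFINE CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a generalized $P_0$ variational inequality has a nonempty bounded solution set, proximal point iterates are known to approach this set if the steps satisfy $(1+\|x_{k-1}\|)/\rho_k\to0$. We study when they converge.

Our main result concerns a piecewise affine generalized $P_0$-function and all the solvable problems obtained from it by choosing a constant shift and a product of polyhedra. The algorithm, with these steps and summable errors, converges on all of them if and only if $\operatorname{rank}A^2=\operatorname{rank}A$ for every compression $A$ of a matrix of the function to a product subspace. For affine functions, the same criterion governs the exact algorithm and Tikhonov regularization. For nonlinear problems with bounded solution sets, we give a sufficient condition for convergence with sufficiently large steps.

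No condition on the steps alone is enough. We construct an affine problem in four variables with a bounded solution set, and a starting point from which no choice of steps gives convergence to a solution. For individual piecewise affine problems in eight variables with bounded solution sets, convergence from a given point is undecidable under any rule with $\rho_k\ge1$.

**Keywords:** convergence; $P_0$-functions; proximal point algorithm; sufficient matrices; Tikhonov regularization; undecidability; variational inequalities

**Mathematics Subject Classification (2020)** 47J20, 47J25, 49J40, 90C33

## 1. Introduction

Variational inequalities (VIs) on Cartesian products include complementarity problems, systems of equations and Nash equilibrium problems (Facchinei & Pang, 2003). For a solvable monotone VI, the proximal point algorithm (PPA) converges to a solution, even with summable errors and an unbounded solution set (Martinet, 1970; Rockafellar, 1976). The Tikhonov regularization method (TRM) also converges. Both methods remain well defined on the larger class of generalized $P_0$ problems, so it is natural to ask how much of their convergence theory survives there.

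The known results for this class assume a nonempty bounded solution set. The Tikhonov trajectory then approaches that set (Facchinei & Kanzow, 1999; Ravindran & Gowda, 2000), and it converges for subanalytic data (Facchinei & Pang, 1998). Yamashita, Imai and Fukushima (2001) studied the PPA for $P_0$ complementarity problems. Tran, Pham and Huynh (2023) proved that the proximal iterates of a generalized $P_0$ problem approach the solution set whenever

$$r_k:=\frac{1+\|x_{k-1}\|}{\rho_k}\longrightarrow0. \tag{1}$$

They used a nilpotent $2\times2$ matrix to show that boundedness cannot be omitted. Their second open question asks for conditions on $\{\rho_k\}$ that make the whole sequence converge.

Other convergence theorems without monotonicity assume a Lipschitz localization or hypomonotonicity of the inverse operator (Pennanen, 2002; Iusem, Pennanen & Svaiter, 2003), or a Minty-type inequality at the solutions (Brito, Lara & Yuan, 2026). These assumptions already exclude $F(x)=(x_1,x_1)$ on $\mathbb R^2$. Its zeros are not isolated, and the inequality $\langle F(x),x-s\rangle\ge-\gamma\|F(x)\|^2$ fails near every zero $s$ for every $\gamma$. Our criterion covers this function.

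This paper makes three contributions.

- Theorem 3.1 identifies the piecewise affine generalized $P_0$-functions for which Rockafellar's conclusion holds, under rule (1), on all solvable polyhedral product problems. The mechanism in the example of Tran et al., a Jordan block at zero, is the only obstruction. In particular, the exact PPA under (1) converges superlinearly on every solvable linear complementarity problem with a row or column sufficient matrix.
- Theorems 3.2 and 3.3 prove convergence for further affine and nonlinear problems with bounded solution sets.
- Examples 1 and 2 answer the question of Tran et al. negatively for the full class. Theorem 3.4 shows that there is no decidable convergence test for individual piecewise affine problems.

Section 2 collects definitions and known facts. Section 3 contains the results, and Section 4 lists some remaining questions.

## 2. Preliminaries

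### 2.1. Generalized $P_0$ problems and proximal sequences

Fix a decomposition $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$ and write $x=(x^1,\dots,x^m)$. The blocks are *scalar* if $m=n$. Throughout, $K=\prod_jK^j$ with nonempty closed convex factors. We call $K$ a *polyhedral product* if the factors are polyhedra, and a *product subspace* if they are subspaces. We write $P_K$ for the projection, $N_K$ for the normal cone, and $r_+=\max\{r,0\}$.

The problem $\mathrm{VI}(K,F)$ asks for $x\in K$ with $0\in F(x)+N_K(x)$. Equivalently,

$$\langle F^j(x),y^j-x^j\rangle\ge0\qquad\text{for all } y^j\in K^j,\ j=1,\dots,m.$$

Its solution set is denoted by $\mathrm{SOL}(K,F)$, or simply $S$.

**Definition 2.1.1.** (Facchinei & Pang, 1998) A continuous map $F:\mathbb R^n\to\mathbb R^n$ is a *generalized $P_0$-function* if for all $x\ne y$ there is $j$ with

$$x^j\ne y^j\quad\text{and}\quad\langle F^j(x)-F^j(y),x^j-y^j\rangle\ge0.$$

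It is a *generalized $P$-function* if the inequality can always be taken strict. A matrix $M$ is a *generalized $P_0$ matrix* if $x\mapsto Mx$ is a generalized $P_0$-function.

For scalar blocks we omit the word "generalized". The $P_0$ matrices are those whose principal minors are all nonnegative.

**Theorem 2.1.1.** (Facchinei & Pang, 1998, 2003; Ravindran & Gowda, 2000) *Let $F$ be a generalized $P_0$-function.*

*(i) For all $\rho>0$ and $z\in\mathbb R^n$, the problem $\mathrm{VI}(K,\rho F+I-z)$ has a unique solution $J_\rho(z)$.*

*(ii) Suppose that $S$ is nonempty and bounded. If generalized $P_0$-functions $F_i$ converge to $F$ uniformly on bounded sets and $x_i\in\mathrm{SOL}(K,F_i)$, then $\operatorname{dist}(x_i,S)\to0$.*

Applying (ii) to the problem in (i) shows that $J_\rho$ is continuous. Moreover, $J_\rho(s)=s$ for $s\in S$, and

$$\frac{z-J_\rho(z)}{\rho}\in F(J_\rho(z))+N_K(J_\rho(z)). \tag{2}$$

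A *proximal sequence* with steps $\rho_k>0$ satisfies $x_k=J_{\rho_k}(x_{k-1})$. Following Rockafellar (1976), an *inexact proximal sequence* is one whose errors $\varepsilon_k=\|x_k-J_{\rho_k}(x_{k-1})\|$ are summable. The *Tikhonov trajectory* is $x(\varepsilon)=J_{1/\varepsilon}(0)$, considered as $\varepsilon\downarrow0$.

**Theorem 2.1.2.** (Tran et al., 2023) *If $F$ is a generalized $P_0$-function and $S$ is nonempty and bounded, then every proximal sequence satisfying (1) is bounded and has all its accumulation points in $S$.*

### 2.2. Piecewise affine functions and the index condition

A continuous function $F$ is *piecewise affine* if it is affine on each of finitely many $n$-dimensional polyhedra covering $\mathbb R^n$. These polyhedra are its *pieces*, and the corresponding linear parts are its *matrices*. If $F$ is a generalized $P_0$-function, comparing points inside one piece shows that its matrices are generalized $P_0$ matrices.

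**Theorem 2.2.1.** (Robinson, 1981) *Let $F$ be piecewise affine, $K$ polyhedral and $S\neq\varnothing$. There are $\tau,\delta>0$ such that $\operatorname{dist}(x,S)\le\tau\|w\|$ whenever $w\in F(x)+N_K(x)$ and $\|w\|\le\delta$.*

The *compression* of $M$ to a subspace $V$ is the map $M_V:V\to V$ given by $M_Vx=P_VMx$.

**Definition 2.2.1.** A matrix $M$ satisfies the *index condition* if $\operatorname{rank}(M_V)^2=\operatorname{rank}M_V$ for every product subspace $V$.

For scalar blocks this is a finite test, since the compressions are the principal submatrices. If the condition fails, there are a product subspace $V$ and $u,y\in V$ with

$$M_Vu=y\ne0,\qquad M_Vy=0. \tag{3}$$

Because $P_V$ acts block by block, (3) implies

$$\langle (y-tu)^j,(M(y-tu))^j\rangle=-t\langle y^j-tu^j,y^j\rangle. \tag{4}$$

For small $t>0$, this number is negative when $y^j\ne0$ and zero when $y^j=0$.

A matrix is *column sufficient* if the inequalities $x_i(Mx)_i\le0$ for all $i$ force all these products to vanish. It is *row sufficient* if its transpose is column sufficient. Both kinds are $P_0$ matrices (Cottle, Pang & Venkateswaran, 1989).

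**Lemma 2.2.1.** *For scalar blocks, every row or column sufficient matrix satisfies the index condition.*

*Proof.* Identity (4) contradicts column sufficiency. The index condition is invariant under transposition. ∎

### 2.3. Balanced functions

Put

$$p_j(x,s)=\frac{\langle F^j(x)-F^j(s),x^j-s^j\rangle}{\|x^j-s^j\|},$$

with $p_j(x,s)=0$ when $x^j=s^j$.

**Definition 2.3.1.** A generalized $P_0$-function is *balanced on $K$* if the following holds for all distinct $s,\bar x\in K$. With $\alpha=\{j:\bar x^j\ne s^j\}$, there is $\kappa\ge0$ such that

$$\max_{j\in\alpha}p_j(x,s)+\kappa\sum_{j\notin\alpha}p_j(x,s)_+\ge0\qquad\text{for all }x\in K\text{ near }\bar x. \tag{5}$$

At $x=\bar x$, this is just the generalized $P_0$ inequality. Generalized $P$-functions are balanced by continuity.

Monotone functions are balanced too. More generally, suppose that $F$ has the block form of the $P_*$ property of Kojima et al. (1991): for some $\gamma\ge0$ and all $x,s\in K$,

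$$\sum_j\|x^j-s^j\|\big(p_j+\gamma(p_j)_+\big)\ge0.$$

If $\max_{j\in\alpha}p_j=-a<0$, then

$$a\sum_{j\in\alpha}\|x^j-s^j\|\le(1+\gamma)\sum_{j\notin\alpha}\|x^j-s^j\|(p_j)_+,$$

which gives (5) near $\bar x$.

Finally, adding a continuous monotone function of $x^j$ to each $F^j$ preserves balance, because it does not decrease any $p_j$.

## 3. Convergence of the proximal point algorithm for generalized $P_0$ problems

### 3.1. The rank criterion

In the monotone theory every $J_\rho$ is nonexpansive. We replace this property by a Lipschitz bound independent of $\rho$. For a single matrix without constraints, the link between such bounds and the index is classical (Meyer, 1974).

**Lemma 3.1.** *Let $F$ be a piecewise affine generalized $P_0$-function whose matrices satisfy the index condition, and let $K$ be a polyhedral product. There is $L$ such that the maps $J_\rho$ of $\mathrm{VI}(K,F+q)$ are $L$-Lipschitz for all $\rho>0$ and $q\in\mathbb R^n$. For scalar blocks, $L$ can be chosen independently of $K$.*

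*Proof.* Let $M$ be a matrix of $F$ and $V$ a product subspace. If $M_Vx=-tx$ with $t>0$, then $\langle x^j,(Mx)^j\rangle=-t\|x^j\|^2$ for every $j$, so $x=0$. Thus $I+\rho M_V$ is invertible for all $\rho\ge0$.

The index condition gives $V=\ker M_V\oplus\operatorname{ran}M_V$, with $M_V$ invertible on the second summand. The map $(I+\rho M_V)^{-1}$ is the identity on the first summand and tends to zero on the second as $\rho\to\infty$. Its norm is therefore bounded for $\rho\ge0$.

Every face $\Phi$ of $K$ is a product of faces, so its direction space is a product subspace. Let $L$ bound the above norms for these finitely many subspaces and all matrices of $F$. For scalar blocks, use all $2^n$ product subspaces.

Fix $\rho$ and $q$. Let $\Phi$ be a face with direction space $V$, and let $N_\Phi$ be the normal cone of $K$ on the relative interior of $\Phi$. Then $N_\Phi\subset V^\perp$, and $N_\Phi\subset N_K(x)$ for all $x\in\Phi$. For a piece $D$ with matrix $M$, define the polyhedron

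$$Z_{\Phi,D}=\{x+\rho(F(x)+q)+\nu:\ x\in\Phi\cap D,\ \nu\in N_\Phi\}.$$

By Theorem 2.1.1(i), these polyhedra cover $\mathbb R^n$, and $J_\rho$ sends the displayed point to $x$. For $z,z'\in Z_{\Phi,D}$, subtracting and projecting onto $V$ gives

$$(I+\rho M_V)\big(J_\rho(z)-J_\rho(z')\big)=P_V(z-z').$$

Hence $J_\rho$ is $L$-Lipschitz on each $Z_{\Phi,D}$. Every segment splits into finitely many segments, each contained in one of these polyhedra, so the bound is global. ∎

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that $S=\mathrm{SOL}(K,F+q)\ne\varnothing$, and put $d(z)=\operatorname{dist}(z,S)$. There is $C>0$ such that, for all $z$ and $\rho>0$,*

$$\|J_\rho(z)-z\|\le C\,d(z), \tag{6}$$

$$d(J_\rho(z))\le\frac C\rho\,d(z)\qquad\text{if }\rho\ge C\,d(z). \tag{7}$$

*Proof.* A point of $S$ nearest to $z$ is fixed by $J_\rho$, so $\|J_\rho(z)-z\|\le(L+1)d(z)$. Now use (2) and Theorem 2.2.1, and take $C=(L+1)\max\{1,\tau,1/\delta\}$. ∎

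Call a pair $(K,q)$ *admissible* if $K$ is a polyhedral product and $\mathrm{VI}(K,F+q)$ has a solution. The solution set may be unbounded.

**Theorem 3.1.** *For a piecewise affine generalized $P_0$-function $F$, the following are equivalent.*

*(a) Every matrix of $F$ satisfies the index condition.*

*(b) For every admissible pair, every inexact proximal sequence satisfying (1) converges to a solution.*

*(c) For every admissible pair with $K$ bounded, there are steps $\rho_k\to\infty$ for which all inexact proximal sequences converge.*

*If $F$ is affine, they are also equivalent to each of the following.*

*(d) For every admissible pair and every $x_0\in K$, some choice of steps gives a proximal sequence with $\liminf_k\operatorname{dist}(x_k,S)=0$.*

*(e) For every admissible pair, the Tikhonov trajectory converges to a solution.*

*Under (a), an exact proximal sequence in (b) converges to its limit $x^*$ superlinearly. With $C$ as in Lemma 3.2,*

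$$\|x_k-x^*\|\le\frac{2C^2}{\rho_k}\|x_{k-1}-x^*\|\qquad\text{for all large }k. \tag{8}$$

*Proof.* **(a) implies (b) and (8).** Put $d_k=d(x_k)$. Rule (1) gives $\rho_k\ge C\max\{2,d_{k-1}\}$ for large $k$. By (6) and (7), for these $k$,

$$d_k\le\tfrac12d_{k-1}+\varepsilon_k,\qquad\|x_k-x_{k-1}\|\le Cd_{k-1}+\varepsilon_k.$$

Thus $\sum d_k<\infty$, and the sequence has finite length. Its limit $x^*$ belongs to $S$. If all errors vanish, then for large $k$,

$$\|x_k-x^*\|\le C\sum_{l\ge k}d_l\le2Cd_k\le\frac{2C^2}{\rho_k}d_{k-1},$$

which proves (8).

**(b) implies (c) and (d).** When $K$ is bounded, inexact proximal sequences are bounded, so any steps $\rho_k\to\infty$ satisfy (1). For (d), take $\rho_k=k(1+\|x_{k-1}\|)$.

**(a) implies (e).** For $s\in S$, Lemma 3.1 gives $\|x(\varepsilon)-s\|\le L\|s\|$. The trajectory is a bounded semialgebraic curve, so it has a limit as $\varepsilon\downarrow0$ (Bochnak, Coste & Roy, 1998). By (2), the limit is a solution.

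**(c) implies (a).** Suppose that the matrix $M$ of a piece $D$ satisfies (3). Choose $\bar x$ in the interior of $D$ and put $q=-F(\bar x)$. Let $K\subset D$ be a bounded polyhedral product which is a neighborhood of $\bar x$ in $\bar x+V$. Scale $u$ and $y$ by a common factor so that $\bar x+ty+\xi u\in K$ for $|t|,|\xi|\le1$.

By (3), whenever $|t-\rho\xi|\le1$ and $|\xi|\le1$,

$$J_\rho(\bar x+ty+\xi u)=\bar x+(t-\rho\xi)y+\xi u.$$

Given any steps $\rho_k\to\infty$, choose $1\le k_1<k_2<\cdots$ with $\rho_{k_i}\ge2^i$. Let $t_k\in\{0,1\}$ start at $0$ and change value exactly at the indices $k_i$. Define

$$\xi_{k-1}=\frac{t_{k-1}-t_k}{\rho_k},\qquad x_k=\bar x+t_ky+\xi_ku.$$

Then $\sum|\xi_k|\le1$ and $x_k-J_{\rho_k}(x_{k-1})=(\xi_k-\xi_{k-1})u$. So $\{x_k\}$ is an inexact proximal sequence with the two accumulation points $\bar x$ and $\bar x+y$. This contradicts (c).

**For affine $F$, each of (d) and (e) implies (a).** We may assume $F(x)=Mx$. Suppose that (3) holds, and take $K=V$.

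For $q=0$ we have $S=\ker M_V$. The proximal sequence from $u$ is $x_k=u-(\rho_1+\dots+\rho_k)y$. Its distance from $S$ is a positive constant, so (d) fails.

For $q=y$, the point $-u$ is a solution, whereas $x(\varepsilon)=-y/\varepsilon$. So (e) fails. ∎

**Remark 3.1.** Under (a), the steps need not tend to infinity. If $\rho_k\ge C\max\{2,d(x_0)\}$ for all $k$, then (7) gives $d(x_k)\le2^{-k}d(x_0)$ by induction, and (6) gives linear convergence of the exact iterates. The passage from an error bound to these rates follows the monotone analysis of Luque (1984), with Lemma 3.1 in place of nonexpansiveness.

Lemma 2.2.1 gives an important special case.

**Corollary 3.1.** *Consider a solvable linear complementarity problem, or box constrained affine VI, whose matrix is row sufficient or column sufficient. Every proximal sequence satisfying (1) converges superlinearly to a solution. From each starting point, every sufficiently large constant step gives linear convergence.*

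### 3.2. Problems with bounded solution sets

When $S$ is bounded and the iterations are exact, Jordan blocks caused by one-way coupling do not prevent convergence.

**Theorem 3.2.** *Let $F(x)=Mx+q$ with $M$ a generalized $P_0$ matrix. Let $K$ be a polyhedral product, and let $S$ be nonempty and bounded. Suppose that the blocks can be arranged in groups so that $M$ is block lower triangular and the diagonal submatrix of each group satisfies the index condition. Then every proximal sequence satisfying (1) converges to a solution $x^*$, and $\rho_k\|x_k-x^*\|=O(\|x_{k-1}-x^*\|)$.*

*Proof.* We prove convergence and the estimate for the components in the first $r$ groups, by induction on $r$. Let $u_k$ collect the components in the first $r-1$ groups, and let $y_k$ be the component in group $r$. Assume that $u_k\to u^*$ and $\rho_kU_k=O(U_{k-1})$, where $U_k=\|u_k-u^*\|$. For $r=1$, put $U_k=0$.

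Write the corresponding rows of $F$ as $Bu+Ay+q'$. The matrix $A$ is a generalized $P_0$ matrix. Let $S'$ and $J'_\rho$ refer to the problem in group $r$ with the function $y\mapsto Ay+Bu^*+q'$. By Theorem 2.1.2, $\{y_k\}$ is bounded and $S'\neq\varnothing$. Moreover,

$$y_k=J'_{\rho_k}(y_{k-1}+e_k),\qquad e_k=-\rho_kB(u_k-u^*),\qquad\|e_k\|=O(U_{k-1}).$$

Put $g_k=\operatorname{dist}(y_k,S')+U_k$. The points $y_{k-1}+e_k$ are bounded and $\rho_k\to\infty$, so Lemma 3.2 gives

$$\rho_kg_k=O(g_{k-1}),\qquad\|y_k-y_{k-1}\|=O(g_{k-1}).$$

Eventually $g_k\le g_{k-1}/2$. Hence $y_k\to y^*\in S'$ and $\|y_k-y^*\|=O(g_k)$. Since $g_{k-1}\le\|y_{k-1}-y^*\|+U_{k-1}$, the estimate holds for the first $r$ groups. ∎

**Corollary 3.2.** *Let $K$ be a box, $F(x)=Mx+q$ with $M$ a $P_0$ matrix, and $S$ nonempty and bounded. The conclusion of Theorem 3.2 holds if $M$ is triangular, if $n\le2$, or if $M$ has no positive off-diagonal entry.*

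*Proof.* Matrices of order one satisfy the index condition, which settles the triangular case.

A $2\times2$ matrix violates the condition only if it is nilpotent. A nilpotent $P_0$ matrix of order two has zero diagonal and zero determinant, so it is triangular.

In the last case, use the Frobenius normal form. Its diagonal blocks are irreducible, possibly singular, $M$-matrices. Their proper principal submatrices are nonsingular, and zero is at most a simple eigenvalue (Berman & Plemmons, 1994). ∎

We now allow nonlinear functions and arbitrary closed convex factors.

**Theorem 3.3.** *Let $F$ be a generalized $P_0$-function which is balanced on $K$, and let $S$ be nonempty and bounded. There are numbers $\eta_k>0$ such that every proximal sequence with $r_k\le\eta_k$ for all large $k$ has finite length and converges to a solution. If $K$ and $F$ are semialgebraic, one can take $\eta_k=\theta^k$ for any $\theta\in(0,1)$.*

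*Proof.* Define the nondecreasing functions

$$\omega(t)=\sup\{\|J_\rho(z)-z\|:\ \rho>0,\ \operatorname{dist}(z,S)\le t\},$$

$$\sigma(r)=\sup\{\operatorname{dist}(J_\rho(z),S):\ (1+\|z\|)/\rho\le r\}.$$

Applying Theorem 2.1.1(ii) to $F+(I-z)/\rho$ shows that $\sigma(r)\to0$ as $r\downarrow0$.

We claim that $\omega(t)\to0$ as $t\downarrow0$. Otherwise, since $S$ is compact, there are $c>0$, points $z_i\to s\in S$ and numbers $\rho_i>0$ with $\|J_{\rho_i}(z_i)-s\|\ge c$. The map $J_{\rho_i}$ is continuous and fixes $s$. Moving $z_i$ toward $s$, we may therefore assume that $w_i=J_{\rho_i}(z_i)$ satisfies $\|w_i-s\|=c$. Pass to a subsequence with $w_i\to\bar x\neq s$.

Adding the block inequalities for $w_i$ and $s$ gives

$$\rho_i\langle F^j(w_i)-F^j(s),w_i^j-s^j\rangle\le\langle z_i^j-w_i^j,w_i^j-s^j\rangle.$$

Consequently,

$$\rho_i\,p_j(w_i,s)\le\|z_i-s\|-\|w_i^j-s^j\|\qquad\text{for every }j.$$

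Multiply the left side of (5), evaluated at $x=w_i$, by $\rho_i$. The upper limit of the result is at most $-\min_{j\in\alpha}\|\bar x^j-s^j\|<0$. This contradicts (5) and proves the claim.

Every proximal sequence satisfies

$$\operatorname{dist}(x_k,S)\le\sigma(r_k),\qquad\|x_{k+1}-x_k\|\le\omega(\sigma(r_k)).$$

It suffices to choose $\eta_k\downarrow0$ with $\omega(\sigma(\eta_k))\le2^{-k}$.

For semialgebraic data, $\omega\circ\sigma$ is semialgebraic near zero by the Tarski–Seidenberg theorem. Since it tends to zero, it is $O(r^\gamma)$ for some $\gamma>0$ (Bochnak et al., 1998). Hence $\sum_k\omega(\sigma(\theta^k))$ has a convergent tail. ∎

Thus the explicit rule $\rho_k=2^k(1+\|x_{k-1}\|)$ works for every balanced semialgebraic problem with a nonempty bounded solution set. For scalar blocks, balance extends the exact criterion of Theorem 3.1 to nonlinear functions, in the following sense.

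**Proposition 3.1.** *For scalar blocks, a piecewise affine $P_0$-function is balanced on $\mathbb R^n$ if and only if its matrices satisfy the index condition.*

*Proof.* Suppose that (3) holds on a piece. Take $s$ in its interior, and scale $u,y$ so that $\bar x=s+y$ is also in its interior. By (4), the points $x=s+y-tu$ violate (5) for all small $t>0$.

Conversely, assume the index condition. Fix $\bar x\neq s$, let $x$ be near $\bar x$, and suppose that $a=-\max_{j\in\alpha}p_j(x,s)>0$. Consider the box with opposite vertices $s$ and $x$, and the shift $q=-F(s)$. For this problem $J_\rho(s)=s$ and $J_\rho(z)=x$, where

$$z^j=s^j+\operatorname{sign}(x^j-s^j)\,\big(|x^j-s^j|+\rho\,p_j(x,s)\big)_+.$$

Take $\rho=\|x-s\|/a$, so that $z^j=s^j$ for $j\in\alpha$. Lemma 3.1 gives

$$\|x-s\|\le L\sum_{j\notin\alpha}|x^j-s^j|+\frac{L\|x-s\|}{a}\sum_{j\notin\alpha}p_j(x,s)_+.$$

Near $\bar x$, the first term on the right is at most $\|x-s\|/2$. Hence (5) holds with $\kappa=2L$. ∎

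### 3.3. Obstructions that no step rule removes

Let $h(t)=t-P_{[-1,1]}(t)$. The first example describes a particle in a potential well with a flat bottom. Cabot, Engler and Gadat (2009) studied the analogous oscillation for weakly damped differential equations.

**Example 1.** Let $K=\mathbb R^2$ and $F(t,v)=(-v,h(t))$, so that $S=[-1,1]\times\{0\}$. Since $h$ is nondecreasing, the products $-\Delta t\,\Delta v$ and $\Delta v\,\Delta h$ cannot both be negative. If only one coordinate changes, its product is zero. Thus $F$ is a $P_0$-function.

*No proximal sequence starting outside $S$ converges to a solution, whatever the steps.*

The iteration is

$$t_k=t_{k-1}+\rho_kv_k,\qquad v_k=v_{k-1}-\rho_kh(t_k). \tag{9}$$

If $x_k\in S$, then $x_{k-1}=x_k$. Hence no iterate lies in $S$.

Suppose that $x_k\to(t^*,0)\in S$. By symmetry we may assume $t^*\ge0$. Eventually $h(t_k)\ge0$, so $v_k$ is nonincreasing and therefore nonnegative. Then $t_k$ is nondecreasing, so $t_k\le1$ and $h(t_k)=0$. Thus $v_k$ is eventually constant, and equal to zero. This puts $x_k$ in $S$, a contradiction.

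The same failure occurs for affine data, although the Tikhonov trajectory then converges (Facchinei & Pang, 1998).

**Example 2.** Let

$$K=\mathbb R\times[-1,1]\times[0,1]^2,\qquad F(t,v,\lambda,\mu)=(-v,\ \lambda-\mu,\ 2-t,\ 2+t).$$

The principal minors indexed by $\{t,v,\lambda\}$ and $\{t,v,\mu\}$ equal one, and all the others vanish. So $F$ is a $P_0$-function. At a solution $v=0$ and $\lambda=\mu$, while $\lambda>0$ requires $t\ge2$ and $\mu>0$ requires $t\le-2$. It follows that $S=[-2,2]\times\{0\}^3$.

*No proximal sequence starting at $(0,1,0,0)$ converges to a solution, whatever the steps.*

The iteration is

$$t_k=t_{k-1}+\rho_kv_k,\qquad v_k=P_{[-1,1]}\big(v_{k-1}-\rho_k(\lambda_k-\mu_k)\big),$$

$$\lambda_k=P_{[0,1]}\big(\lambda_{k-1}+\rho_k(t_k-2)\big),\qquad\mu_k=P_{[0,1]}\big(\mu_{k-1}-\rho_k(t_k+2)\big).$$

These equations are invariant under $(t,v,\lambda,\mu)\mapsto(-t,-v,\mu,\lambda)$. We record three facts.

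(i) *We have $\lambda_k\le(t_k)_+$ and $\mu_k\le(-t_k)_+$.* The first bound is clear if $t_k\ge1$. Otherwise, induction and $v_k\ge-1$ give
$$\lambda_k\le(\lambda_{k-1}-\rho_k)_+\le(t_{k-1}-\rho_k)_+\le(t_k)_+.$$
The second bound is symmetric. In particular, $\lambda_k\mu_k=0$.

(ii) *No iterate satisfies $\lambda>0$, $t\le2$ and $v\ge0$ together.* If $x_k$ did, then $\mu_k=0$, and the equations would give the same three inequalities for $x_{k-1}$. Repeating this contradicts $\lambda_0=0$. Symmetrically, no iterate satisfies $\mu>0$, $t\ge-2$ and $v\le0$ together.

(iii) *No iterate lies in $S$.* If $x_k\in S$, then $t_{k-1}=t_k$ and $v_{k-1}=0$. By (ii), $x_{k-1}\in S$. Repeating this contradicts $x_0\notin S$.

Suppose now that $x_k\to(t^*,0,0,0)\in S$. One of the sequences $\lambda_k,\mu_k$ is eventually zero. For $t^*\ne0$ this follows from (i). For $t^*=0$, both are eventually nonincreasing and their product is zero.

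By symmetry, assume that $\mu_k=0$ eventually. Then $v_k$ decreases to zero, so $v_k\ge0$ and $t_k$ increases to $t^*\le2$. By (ii), $\lambda_k=0$ eventually. Hence $v_k$ is eventually zero and $x_k\in S$, contradicting (iii).

Theorem 3.1 concerns all the admissible problems of a given function. Our last result shows that, for a single problem and starting point, no decidable criterion exists.

We use the oscillation (9) as a clock. The idea of updating two registers in alternate clock phases is due to Branicky (1995), and simulations of counter machines by piecewise affine maps are standard (Blondel et al., 2001). Here the simulation must preserve the $P_0$ property and work for all step sequences with $\rho_k\ge1$.

**Theorem 3.4.** *Let $K=\mathbb R^2\times[0,1]^6$. From a two-counter machine one can compute a piecewise affine $P_0$-function $F$ with rational data, and a rational point $x_0\in K$, with the following properties. The set $\mathrm{SOL}(K,F)$ is nonempty and bounded. For every choice of steps $\rho_k\ge1$, the proximal sequence from $x_0$ converges if and only if the machine halts. Consequently, this convergence is undecidable.*

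*Proof.* The machine has instructions $1,\dots,N$, with $N\ge2$, and instruction $N$ halts. Every other instruction either increments a counter, or tests a counter and decrements it if positive. It then specifies the next instruction, which may depend on the test. Halting from instruction 1 with zero counters is undecidable (Minsky, 1967).

**Step 1: construction.** Encode instruction $\ell$ and counters $n_1,n_2$ by

$$(\ell/N,\beta^{n_1},\beta^{n_2}),\qquad\beta=4/5.$$

For $\ell<N$, consider the pairwise disjoint boxes

$$\{b:\ |b_1-\ell/N|\le1/(3N),\ b_2\in I,\ b_3\in I'\},\qquad I,I'\in\{[0,0.85],[0.95,1]\}.$$

On each box, one machine step is given by an affine map. Its first coordinate is constant, and it multiplies each other coordinate by $\beta$, $1$ or $1/\beta$.

Extend these maps over a compatible rational triangulation of $[0,1]^3$, and compose on both sides with the projection onto this cube. This gives a piecewise affine map $f:\mathbb R^3\to[0,1]^3$. Also put

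$$g(b)=P_{[0,1]}(3Nb_1-3N+2),\qquad c(t)=P_{[0,1]}(2t).$$

Thus $g=0$ on the boxes above, and $g(b)=1$ when $b_1\ge1-1/(3N)$.

In the variables $(t,v,a,b)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^3$, define

$$F_t=-v+\min\{g(b),(t-\tfrac34)_+\},\qquad F_v=h(t),$$

$$F_{a_i}=P_{[-c(t),c(t)]}\big(a_i-f_i(b)\big),\qquad F_{b_i}=P_{[-c(-t),c(-t)]}(b_i-a_i).$$

Start with $t_0=0$, $v_0=\eta:=1/(600N)$, and both registers $a,b$ equal to the initial code.

Every point of $K$ with $t=v=0$ is a solution. Every solution has $|t|\le1$ and $0\le v\le1/4$. Hence $S$ is nonempty and bounded.

**Step 2: the $P_0$ property.** Take two distinct points, and mark the second by primes. Call a coordinate *good* if it changes and its product in Definition 2.1.1 is nonnegative.

First let $t=t'$. If $v\ne v'$, then $v$ is good. Otherwise, suppose that $t\ge0$. Then $F_b$ vanishes at both points, so any changed coordinate of $b$ is good. If $b=b'$, any changed coordinate of $a$ is good by monotonicity. For $t<0$, exchange the roles of $a$ and $b$.

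Now let $t>t'$. If $v>v'$, then $v$ is good. If $v\le v'$ and $t$ is not good, then

$$\min\{g(b),(t-\tfrac34)_+\}<\min\{g(b'),(t'-\tfrac34)_+\}.$$

This forces $t>t'>3/4$ and $b\ne b'$. Again $F_b$ vanishes at both points, so a coordinate of $b$ is good.

**Step 3: the clock.** In Steps 3 and 4 we study the auxiliary problem with $g$ replaced by zero. Step 2 applies to it as well. Its first two coordinates obey (9).

We claim that $t_k<-1$ infinitely often. Otherwise $v_k$ is eventually nonincreasing. It is then nonnegative, since a negative value would force $t_k\to-\infty$. So $t_k$ is eventually nondecreasing. It stays at most $1$, since otherwise $v_k\to-\infty$. Thus $v_k$ is eventually constant, and equal to zero. This contradicts the fact, noted in Example 1, that (9) never reaches a solution. Symmetrically, $t_k>1$ infinitely often.

Divide the indices $k\ge1$ into maximal *positive runs*, on which $t_k>0$, and *negative runs*, on which $t_k\le0$. All runs are finite. The first is positive by (9). Let round $r=0,1,\dots$ consist of the $r$-th positive run and the negative run following it.

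A positive run starts with $v_k>0$, and it contains an index with $t_k>1$. Otherwise $v_k$ would stay positive throughout the run and at the next index, and the run could not end. Likewise, a negative run starts with $v_k<0$ and contains an index with $t_k<-1$.

Put $E_k=v_k^2+h(t_k)^2$. The function $h^2$ is convex with derivative $2h$, so (9) gives

$$E_{k-1}\ge E_k+(v_{k-1}-v_k)^2.$$

We have $|v_{k-1}-v_k|=\rho_k|h(t_k)|\ge|h(t_k)|$. If $v_{k-1}v_k\le0$, this difference is also at least $|v_k|$, and hence $E_k\le\frac23E_{k-1}$. Such a sign change occurs between the starts of any two consecutive runs. Therefore

$$|v_k|\le\eta(2/3)^r\qquad\text{throughout round }r.$$

In each run, the steps ending with $|t_k|\ge1/2$ move $t$ by a total of at least $1/2$. In a run of round $r$, these steps consequently satisfy

$$\sum\rho_k\ge\frac1{2\eta(2/3)^r}. \tag{10}$$

**Step 4: the registers.** During a positive run, $b$ is constant. At each step, the new $a_i$ lies between its old value and $f_i(b)$. When $t_k\ge1/2$, the difference $a_i-f_i(b)$ is divided by $1+\rho_k$. Its initial size is at most one, so (10) bounds its final size by $2\eta(2/3)^r$.

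During a negative run, $a$ is constant and $b$ approaches $a$ in the same way. If $b^{(r)}$ denotes the value of $b$ at the start of round $r$, then

$$\|b^{(r+1)}-f(b^{(r)})\|_\infty\le4\eta(2/3)^r. \tag{11}$$

We compare $b^{(r)}$ with the code after $r$ machine steps, up to and including the halting time, if there is one. Let $\delta_r$ be the larger relative error of the two counter coordinates. We claim that the first coordinate has error at most $4\eta$, and that

$$\delta_r\le5\eta\sum_{l<r}(5/6)^l\le30\eta\le1/20.$$

This holds for $r=0$. If it holds for $r$ and the machine has not halted, then $b^{(r)}$ lies in the same box as the code. So $f$ selects the correct next instruction and does not increase the relative errors. The next counter codes are at least $\beta^{r+1}$. Hence (11) gives

$$\delta_{r+1}\le\delta_r+4\eta(2/3)^r\beta^{-(r+1)}=\delta_r+5\eta(5/6)^r,$$

and it bounds the error in the first coordinate by $4\eta$. The claim follows.

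**Step 5: the two outcomes.** If the machine never halts, then $g(b)=0$ during every positive run. The minimum in $F_t$ also vanishes during every negative run. By uniqueness of the proximal steps, the auxiliary sequence is the proximal sequence of $F$. It does not converge, by Step 3.

Suppose that the machine halts after $r$ steps. The two sequences then agree up to the last index $k_0$ of round $r-1$, where $g(b)=1$. The next auxiliary iterate would start a positive run. By (9), the number $\bar v=v_{k_0}$ therefore satisfies

$$0<\bar v\le\eta,\qquad t_{k_0}\le0<t_{k_0}+\rho_{k_0+1}\bar v.$$

For $k>k_0$, define $t_k$ by

$$t_k+\rho_k(t_k-\tfrac34)_+=t_{k-1}+\rho_k\bar v.$$

The left side is increasing in $t_k$. By induction, these $t_k$ are positive, increasing, and smaller than $\frac34+\bar v<1$. Keep $v=\bar v$ and $b$ fixed, and let $a$ move monotonically toward $f(b)$ as in Step 4. The resulting points satisfy the proximal equations of $F$, so they are its proximal iterates. Every coordinate is bounded and eventually monotone. Hence the sequence converges, and its limit is a solution by (2). ∎

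## 4. Conclusion

For piecewise affine generalized $P_0$-functions, the index condition is necessary and sufficient for the inexact PPA under rule (1) to converge on all solvable polyhedral product problems. For affine functions, it also characterizes convergence of the exact PPA and the TRM on all such problems.

With a bounded solution set, the two methods behave differently. The TRM converges for affine data, whereas the PPA can fail for every choice of steps. For individual piecewise affine problems, its convergence is undecidable.

The following questions remain open.

(Q1) Which affine functions give convergence on all products of closed convex sets? Theorem 3.1 requires polyhedral factors, and Theorem 3.3 gives only a sufficient condition.

(Q2) Does Example 2 have a counterpart in three variables? Corollary 3.2 excludes two variables.

(Q3) Does Theorem 3.4 remain true for affine $P_0$-functions, in some larger dimension?
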